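\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
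\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\MC}{\mathsf{C}}
\newcommand{\Pred}{\mathfrak{P}^0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dp}{\Delta^{\!\pi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bf Bichteler--Dellacherie and Doob--Meyer theorems\\ for semimartingale conditional laws\\ with applications to mean-field control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It\^o calculus on Wasserstein space applies to flows which are given as conditional laws of a semimartingale. We ask which flows are of this type. Let $m$ be an adapted c\`adl\`ag process in $(\cP_2(\R^d),\cW_2)$. We prove that $m$ is the conditional law, given a compatible common noise, of a conditionally integrable semimartingale if and only if the summed increments of its squared distances to bounded predictable test measures are bounded above in probability. For square integrable flows, these sums determine the least mean variation of such a semimartingale. When this quantity is finite for the quadratic norm, $m$ is generated by a martingale plus a unique minimal drift, which is minus a subgradient of a random convex potential. We deduce that optimal drifts are one-sided Lipschitz feedbacks in mean field control problems where drift and noise are both controlled at quadratic cost, and we compute the least effort needed to steer a large population along a given square integrable flow.
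\end{abstract}

\textbf{MSC2020.} 60G57, 60H05, 49Q22, 49N80.

\medskip
\textbf{Keywords.} Wasserstein space, common noise, Bichteler--Dellacherie theorem, superposition principle, mean field optimal control.

\section{Introduction}

This paper is motivated by the work of Talbi and Touzi \cite{TT}, who prove It\^o and It\^o--Wentzell formulas along the conditional laws $m_t=\cL(X_t|\cF^0_T)$ of a c\`adl\`ag semimartingale $X$ given a common noise. The quantity expanded by these formulas only involves $m$. Their assumptions bear on the particle $X$, which is far from unique and, for a given $m$, may not exist. Our objective is to decide from $m$ alone whether such a particle exists, and to select a canonical drift for it. In finite dimension, the corresponding tools are the Bichteler--Dellacherie theorem and the Doob--Meyer decomposition, see \cite{Bichteler,DM}.

The chain rules of Carmona and Delarue \cite{CD}, dos Reis and Platonov \cite{DRP}, Fadle and Touzi \cite{FT} and Guo and Zhang \cite{GZ} also take the particle as given. Its construction has been studied along two lines. The first one consists of superposition principles. Deterministic absolutely continuous curves are treated by Ambrosio, Gigli and Savar\'e \cite{AGS} and Lisini \cite{Lisini}. For second order dynamics, Figalli \cite{Figalli}, Trevisan \cite{Trevisan} and, with Brownian common noise, Lacker, Shkolnikov and Zhang \cite{LSZ} start from a Fokker--Planck equation which $m$ is assumed to solve. Abedi \cite{Abedi} needs no equation when the marginals admit simultaneously optimal couplings, and obtains fractional Sobolev paths rather than semimartingales.

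The second line goes back to Strassen \cite{Strassen} and Kellerer \cite{Kellerer}. For two deterministic measures, Carlier \cite{Carlier} and Wiesel and Zhang \cite{WZ} express the convex order through squared Wasserstein distances, and we borrow their test functions. The least drift between two deterministic measures is the barycentric cost of Gozlan, Roberto, Samson and Tetali \cite{GRST}. Its optimizers are described by the Brenier--Strassen theorem of Gozlan and Juillet \cite{GJ}, see also \cite{BBP}, and a dynamic formulation is given by Guo, Nilsson and Wiesel \cite{GNW}. For random measures, the relevant convex analysis is developed by Pinzi and Savar\'e \cite{PS}. The closest result to ours is due to Bertucci \cite{Bertucci}, who introduces horizontal martingales in Wasserstein space and identifies them with laws of $\LL^p$-valued martingales. The driftless case of Theorem \ref{thm:lift} below is a statement of the same kind.

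Here we allow for a general drift, in continuous time, in any dimension and for any common noise filtration, and no equation for $m$ is assumed. Our results are expressed through the sums
\begin{equation}\label{sums}
I(\rho):=\sum_{n=1}^N\Big(\cW_2^2(\rho_n,m_{t_n})-\cW_2^2(\rho_n,m_{t_{n-1}})\Big),
\end{equation}
where $\rho_n$ is a bounded random measure known at time $t_{n-1}$. These are sums of It\^o--Wentzell type for the non-smooth random field $\cW_2^2(\rho_t,\cdot)$. Theorem \ref{thm:BD} states that they are bounded above in probability if and only if $m$ is the conditional law of a conditionally integrable semimartingale. For $m_t=\delta_{Y_t}$, this is the Bichteler--Dellacherie theorem. For square integrable flows, Theorem \ref{thm:lift} computes from \eqref{sums} the least mean variation of the particle. If it is finite for the quadratic norm, Theorem \ref{thm:DM} shows that $m$ is generated by dynamics of the form
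\begin{equation}\label{gradient}
dX_t\in-\partial V_t(X_{t-})\,dK_t+dM_t ,
\end{equation}
where $M$ is a martingale, the clock $K$ and the convex function $V_t$ only depend on the common noise, and the drift is the unique minimal one. Thus, at the level of conditional laws, any square integrable drift may be traded for a martingale and a convex confinement. This is a continuous time counterpart, with common noise, of the Brenier--Strassen theorem.

Let us be precise about the scope of these results. The particle is built on an extension of the probability space which satisfies the compatibility condition of \cite{CD,GZ}. Conditional integrability holds for all $\cH^2$ semimartingales, but it is a restriction, see Remark \ref{rem:class}. The martingale in \eqref{gradient} is not unique in general. It may jump even if $m$ is continuous, and we do not claim that its jumps are summable.

As in \cite{TT}, we work along partitions of the time interval. On each step, a minimax argument provides the transition with the least drift. Two difficulties arise when the mesh vanishes. First, weak limits may turn common randomness into idiosyncratic randomness, which can increase the conditional quadratic norm of the drift. We rule this out by dominating all discrete drifts by quantities which only depend on $m$. Second, the limiting drift could depend on the past of the particle. We show that it does not by means of an It\^o inequality for a smoothed Wasserstein distance.

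The particle is constructed in Section \ref{sec:lift}. Sections \ref{sec:BD} and \ref{sec:DM} contain the Bichteler--Dellacherie and Doob--Meyer theorems. Section \ref{sec:appl} gives two applications to mean field control, and the lemmas are proved in Appendix \ref{sec:app}.

\medskip
\noindent\textbf{Notations.} We write $\cP_2$ for the set of square integrable probability measures on $\R^d$, with the Wasserstein distance $\cW_2$, and $\cB$ for the Borel $\sigma$-field of $\R^d$. For $\mu\in\cP_2$, $|\mu|_r$ is the $\LL^r(\mu)$ norm of the identity map, and $w_\#\mu$ is the image of $\mu$ by $w$. We write $\xi\sim\mu$ if the law $\cL(\xi)$ of $\xi$ is $\mu$. The maximal covariance
$$
\MC(\rho,\mu):=\max_{\zeta\sim\rho,\ \xi\sim\mu}\E[\zeta\!\cdot\!\xi]=\tfrac12\big(|\rho|_2^2+|\mu|_2^2-\cW_2^2(\rho,\mu)\big)
$$
is symmetric. By the gluing lemma, it satisfies for all $w\in\LL^2(\mu;\R^d)$:
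\begin{equation}\label{gluing}
|\MC(\rho,\mu)-\MC(\rho,\nu)|\le|\rho|_2\,\cW_2(\mu,\nu),
\qquad
\MC(w_\#\mu,\nu)=\max_{\xi\sim\mu,\ \xi'\sim\nu}\E[w(\xi)\!\cdot\!\xi'].
\end{equation}
Given a partition $\pi=\{t_0,\dots,t_N\}$ with mesh $|\pi|$, we set $\Dp X_{t_n}:=X_{t_n}-X_{t_{n-1}}$, and $\pi(s):=t_{n-1}$ for $s\in(t_{n-1},t_n]$. Throughout, $(p,q)$ is either $(1,\infty)$ or $(2,2)$.

\section{Superposition with minimal drift}\label{sec:lift}

The common noise is a filtered probability space $(\Omega^0,\cF^0_T,\FF^0=(\cF^0_t)_{t\le T},\PP^0)$ satisfying the usual conditions.

\begin{definition}
{\rm (i)} A flow is an $\FF^0$-adapted process $m$ with c\`adl\`ag paths in $(\cP_2,\cW_2)$. We set $S_t:=\sup_{s\le t}|m_s|_2$, and we say that $m$ is square integrable if $\E[S_T^2]<\infty$.

\noindent{\rm (ii)} An extension is a filtered probability space $(\Omega,\cF,\FF,\PP)$ satisfying the usual conditions, with a measure preserving map to $\Omega^0$ through which $\cF^0_t\subset\cF_t$, such that for all $t$:
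\begin{equation}\label{compatibility}
\E^0[\zeta]:=\E[\zeta|\cF^0_T]\ \mbox{is $\cF^0_t$-measurable for all bounded $\cF_t$-measurable $\zeta$.}
\end{equation}
{\rm (iii)} A lift of $m$ is a c\`adl\`ag adapted process $X$ on some extension such that $\cL(X_t|\cF^0_T)=m_t$, a.s., for all $t\in[0,T]$.
\end{definition}

The compatibility condition \eqref{compatibility} is equivalent to $\E[\eta|\cF_t]=\E[\eta|\cF^0_t]$ for all bounded $\cF^0_T$-measurable $\eta$. It holds when $\FF$ is generated by $\FF^0$ and an independent idiosyncratic noise. We denote conditional norms by $\|\xi\|_r:=|\cL(\xi|\cF^0_T)|_r$.

A \emph{test flow} $\rho\in\cR_q$ consists of a partition of $[0,T]$ and of $\cF^0_{t_{n-1}}$-measurable random measures $\rho_n$ with $|\rho_n|_q\le1$. Its gain is
\begin{equation}\label{gain}
G(\rho):=\sum_{n=1}^N\big(\MC(\rho_n,m_{t_{n-1}})-\MC(\rho_n,m_{t_n})\big)=\tfrac12\big(I(\rho)+|m_0|_2^2-|m_T|_2^2\big).
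\end{equation}
We view $\rho$ as the step process equal to $\rho_n$ on $(t_{n-1},t_n]$, so that adding points to the partition does not change $G(\rho)$. Similarly, on an extension, $\cH_q$ is the set of step processes $H$ with $\cF_{t_{n-1}}$-measurable values $H_n$ such that $\|H_n\|_q\le1$, and $H\bullet X:=\sum_nH_n\!\cdot\!\Dp X_{t_n}$. For a square integrable flow $m$ and a lift $X$, we define the \emph{mean variations}
$$
\Var_p(m):=\sup_{\rho\in\cR_q}\E[G(\rho)],
\qquad
\Var_p(X):=\sup_{H\in\cH_q}\E[H\bullet X]=\sup_\pi\sum_{n=1}^N\E\big\|\E[\Dp X_{t_n}|\cF_{t_{n-1}}]\big\|_p .
$$
Note that $\Var_1\le\Var_2$, and that $\Var_1(X)<\infty$ means that $X$ is a quasimartingale.

\begin{theorem}\label{thm:lift}
Let $m$ be a square integrable flow. Then $\Var_p(m)\le\Var_p(X)$ for every lift $X$. If $\Var_p(m)<\infty$, then $m$ has a semimartingale lift $X$ with
$$
\Var_p(X)=\Var_p(m).
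$$
In particular, $m$ has a martingale lift if and only if $\cW_2^2(\rho,m_t)-\cW_2^2(\delta_0,m_t)$ is a supermartingale for every deterministic $\rho$ supported in the unit ball.
\end{theorem}

We need local versions of $\Var_p(m)$. For $s<t$, let $G_{s,t}(\rho)$ be the gain of a test flow on $[s,t]$, and set
$$
c_{s,t}:=\esssup_\rho\E[G_{s,t}(\rho)|\cF^0_s]\ \ge0.
$$
Let $\hat c_{s,t}$ be the same supremum restricted to test flows with the single step $(s,t]$. Test flows can be pasted along events of $\cF^0_s$, so both families are upward directed. They can also be split and concatenated in time. Hence, for every partition $\pi$, all $s<t$ in $\pi$ and all $B\in\cF^0_s$:
\begin{equation}\label{local}
\begin{gathered}
\E[\one_Bc_{s,t}]=\sup_\rho\E[\one_BG_{s,t}(\rho)],
\qquad
\sum_{n=1}^N\E[c_{t_{n-1},t_n}]=\Var_p(m),
\\
\E\Big[\sum_{s<t_n\le t}\hat c_{t_{n-1},t_n}\Big|\cF^0_s\Big]\le c_{s,t}.
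\end{gathered}
\end{equation}
We shall use the following compactness result of Jacod and M\'emin \cite{JM}. If $E$ is Polish, a sequence of probability measures on $\Omega^0\times E$ with first marginal $\PP^0$ and tight second marginals has a \emph{stably} convergent subsequence. This means that the integrals of $\eta(\omega)f(e)$ converge for all bounded measurable $\eta$ and bounded continuous $f$. Each time step is handled by the next lemma, whose proof is deferred to Appendix \ref{sec:app}.

\begin{lemma}\label{lem:step}
{\rm (i)} There is a Borel map $v:\cP_2\times\cP_2\times\R^d\to\R^d$ such that, for all $\rho,\mu,\nu\in\cP_2$, all $\xi\sim\mu$ and $\xi'\sim\nu$, the function $w:=v(\rho,\mu,\cdot)$ satisfies
$$
|w_\#\mu|_q\le|\rho|_q,\qquad\E[w(\xi)\!\cdot\!\xi]=\MC(\rho,\mu),\qquad\E[w(\xi)\!\cdot\!\xi']\le\MC(\rho,\nu).
$$
Moreover, $({\rm id},w)_\#\mu$ is an optimal plan between its marginals.

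\noindent{\rm (ii)} Let $m$ be a square integrable flow and $s<t$. There is an $\cF^0_t\otimes\cB$-measurable probability kernel $\kappa(\omega,x,dy)$ which sends $m_s$ to $m_t$, a.s., and has the following property. Under $\PP^0(d\omega)m_s(\omega,dx)\kappa(\omega,x,dy)$, the conditional expectation $a(\omega,x)$ of $y-x$ given $\cF^0_s\otimes\cB$ satisfies $|a|_{\LL^p(m_s)}=\hat c_{s,t}$, a.s.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:lift}.}
{\bf 1.} Let $X$ be a lift and $\rho\in\cR_q$, and set $H^\rho_n:=v(\rho_n,m_{t_{n-1}},X_{t_{n-1}})$. We apply Lemma \ref{lem:step} (i) under the conditional law of $(X_{t_{n-1}},X_{t_n})$ given $\cF^0_T$, and obtain
\begin{equation}\label{easy}
H^\rho\in\cH_q\quad\mbox{and}\quad G(\rho)\le-\E^0[H^\rho\bullet X],\ \mbox{a.s.}
\end{equation}
This does not use the square integrability of $m$. Taking expectations gives $\Var_p(m)\le\Var_p(X)$.

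\medskip
\noindent{\bf 2.} Assume now that $\Var_p(m)<\infty$, so that each $c_{s,t}$ is integrable. Let $\pi^k$ be the $k$-th dyadic partition of $[0,T]$ and $D:=\cup_k\pi^k$. On $\Omega:=\Omega^0\times(\R^d)^D$, let $Y$ be the coordinate process and $\cY_t:=\cF^0_t\otimes\sigma(Y_s:s\in D,\,s\le t)$. Let $(\kappa_n,a_n)$ be given by Lemma \ref{lem:step} (ii) on the $n$-th interval of $\pi^k$. We define $\PP^k$ by setting $Y=0$ outside $\pi^k$, and by giving $(\omega,Y_{t_0},\dots,Y_{t_N})$ the law
$$
\PP^0(d\omega)\,m_0(\omega,dy_0)\,\kappa_1(\omega,y_0,dy_1)\cdots\kappa_N(\omega,y_{N-1},dy_N).
$$
For $t\in\pi^k$ and bounded $\cF^0_T$-measurable $\eta$, the construction gives under $\PP^k$:
\begin{equation}\label{discrete}
\cL(Y_t|\cF^0_T)=m_t\quad\mbox{and}\quad\E[\eta|\cY_t]=\E[\eta|\cF^0_t].
\end{equation}
Fix $s<t$ in $\pi^k$ and a bounded $\cY_s$-measurable vector $H$, and let $s<t_n\le t$. The kernels $\kappa_1,\dots,\kappa_{n-1}$ are $\cF^0_{t_{n-1}}\!\otimes\cB$-measurable. Hence the conditional expectation of $H$ given $(\cF^0_T,Y_{t_{n-1}},Y_{t_n})$ is an $\cF^0_{t_{n-1}}\!\otimes\cB$-measurable function of $(\omega,Y_{t_{n-1}})$, and therefore
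$$
\E^k\big[H\!\cdot\!(Y_{t_n}-Y_{t_{n-1}})\big]=\E^k\big[H\!\cdot\!a_n(Y_{t_{n-1}})\big]\le\E\big[\|H\|_q\,\hat c_{t_{n-1},t_n}\big].
$$
Here $\|H\|_q$ is computed under $\PP^k$ and is $\cF^0_s$-measurable. Summing over $n$ and using \eqref{local}, we get
\begin{equation}\label{domination}
\E^k\big[H\!\cdot\!(Y_t-Y_s)\big]\le
\begin{cases}
\E[c_{s,t}]&\mbox{if $p=1$ and $|H|\le1$,}\\[1mm]
\frac12\E^k\big[(1+|H|^2)\,c_{s,t}\big]&\mbox{if $p=2$.}
\end{cases}
\end{equation}
The point of this estimate is that it is linear in $\PP^k$, with a weight $c_{s,t}$ independent of $k$.

\medskip
\noindent{\bf 3.} The law of each coordinate $Y_t$ under $\PP^k$ is eventually constant. So a subsequence of $(\PP^k)$ converges stably to some $\PP$, and \eqref{discrete} holds under $\PP$ for all $t\in D$. Consider $H=\sum_j\one_{B_j}f_j(Y_{s_1},\dots,Y_{s_l})$, where $(B_j)$ is a finite $\cF^0_s$-measurable partition, $s_i\le s$, and the $f_j$ are bounded and continuous. Since $Y_t-Y_s$ is bounded in $\LL^2(\PP^k)$ and $c_{s,t}$ is integrable, \eqref{domination} passes to the limit for such $H$. Every bounded $\cY_s$-measurable $H$ is a limit in $\PP$-probability of vectors of this form with the same bound. Thus \eqref{domination} holds under $\PP$ for all bounded $\cY_s$-measurable $H$. By truncation,
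$$
\E\big[H\!\cdot\!(Y_t-Y_s)\big]\le\E[c_{s,t}]\quad\mbox{for all $\cY_s$-measurable $H$ with $\|H\|_q\le1$.}
$$
In view of \eqref{local}, we obtain for all $s_0<\dots<s_N$ in $D$ and all $\cY_{s_{n-1}}$-measurable $H_n$ with $\|H_n\|_q\le1$:
\begin{equation}\label{varY}
\sum_{n=1}^N\E\big[H_n\!\cdot\!(Y_{s_n}-Y_{s_{n-1}})\big]\le\Var_p(m).
\end{equation}

\noindent{\bf 4.} By \eqref{varY}, $Y$ is a quasimartingale indexed by $D$, so it has a.s.\ right and left limits along $D$, see \cite[Chapter VI]{DM}. For $t<T$, let $X_t$ be its right limit and $\cF_t$ the augmentation of $\cap_{s\in D,\,s>t}\cY_s$. Let $X_T:=Y_T$ and let $\cF_T$ be the augmentation of $\cY_T$. Since $m$ and $\FF^0$ are right continuous, \eqref{discrete} and backward martingale convergence show that \eqref{compatibility} holds and that $X$ is a lift of $m$. As $s\downarrow t$, we have $\E|Y_s|^2=\E|m_s|_2^2\to\E|X_t|^2$, so that $Y_s\to X_t$ in $\LL^2$. Given $H\in\cH_q$, we apply \eqref{varY} with $s_N=T$ and $s_n\downarrow t_n$ for $n<N$. This gives $\Var_p(X)\le\Var_p(m)$. In particular $X$ is a c\`adl\`ag quasimartingale, hence a semimartingale.

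Finally, $X$ is a martingale if and only if $\Var_1(X)=0$. Approximating test flows by finitely valued ones, we see from \eqref{gluing} that $\Var_1(m)=0$ if and only if $\MC(\rho,m_t)$ is a submartingale for all deterministic $\rho$ with $|\rho|_\infty\le1$. This is the last claim.
\qed

\section{Bichteler--Dellacherie's theorem}\label{sec:BD}

We now remove all integrability conditions with respect to the common noise. The first order term in the It\^o formula for conditional laws is of the form $\E^0[\int H\!\cdot\!dX]$. The following definition asks that this operation be continuous in $H$. Note that $\E^0[H\bullet X]$ is well defined for every lift and every $H\in\cH_q$, because $S_T<\infty$.

\begin{definition}
A lift $X$ is conditionally integrable of order $p$ if the set $\{\E^0[H\bullet X]:H\in\cH_q\}$ is bounded in probability.
\end{definition}

\begin{remark}\label{rem:class}
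Let $X=X_0+A+M$, where $M$ is a square integrable martingale and the total variation of $A$ satisfies $\E^0[|A|_T]<\infty$, a.s. Then $X$ is conditionally integrable of order $1$. This covers all $\cH^2$ semimartingales. If moreover $dA_t=b_tdt$ with $\E^0[\int_0^T|b_t|^2dt]<\infty$, then $X$ is conditionally integrable of order $2$. For $\FF^0$-adapted semimartingales the condition always holds. When $\FF^0$ is trivial and $p=1$, it means that $X$ is a quasimartingale.
\end{remark}

\begin{theorem}\label{thm:BD}
For every flow $m$, the following are equivalent.

\noindent{\rm (i)} $m$ has a semimartingale lift which is conditionally integrable of order $p$.

\noindent{\rm (ii)} The sums \eqref{sums} are bounded above in probability:
$$
\lim_{c\to\infty}\ \sup_{\rho\in\cR_q}\PP^0\big[I(\rho)\ge c\big]=0.
$$
{\rm (iii)} Under some probability measure equivalent to $\PP^0$, the flow $m$ is square integrable and $\Var_p(m)<\infty$.
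\end{theorem}

For $p=2$, the test measures range over a ball of $(\cP_2,\cW_2)$, so that (ii) only involves the metric and the filtration. We need the following estimate, proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:integrator}
Let $X$ be a lift of a square integrable flow with $\Var_p(X)<\infty$. Then $X$ is conditionally integrable of order $p$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:BD}.}
By \eqref{gain}, we may replace $I$ by $G$ in (ii). Then (i) implies (ii) by \eqref{easy}.

\medskip
\noindent{\bf 1.} To show that (ii) implies (iii), we follow the classical route by change of measure. After a first equivalent change, we may assume that $\E[S_T^2]<\infty$. Let
$$
\cK:=\{\zeta\in\LL^1(\PP^0):\zeta\le G(\rho)\mbox{ for some }\rho\in\cR_q\}.
$$
This set contains $0=G(\delta_0)$. Although $G$ is not linear, $\cK$ is convex. Indeed, let $\rho,\rho'\in\cR_q$ be written on a common partition, let $\theta\in[0,1]$, and define $\rho''\in\cR_q$ by
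$$
\rho''_n:=\big(\theta\,v(\rho_n,m_{t_{n-1}},\cdot)+(1-\theta)\,v(\rho'_n,m_{t_{n-1}},\cdot)\big)_\#m_{t_{n-1}}.
$$
By \eqref{gluing} and Lemma \ref{lem:step} (i), we have $\MC(\rho''_n,\nu)\le\theta\,\MC(\rho_n,\nu)+(1-\theta)\MC(\rho'_n,\nu)$ for all $\nu$, with equality for $\nu=m_{t_{n-1}}$. Hence $G(\rho'')\ge\theta G(\rho)+(1-\theta)G(\rho')$.

We now use the following theorem of Yan \cite{Yan}. Let $\cK\subset\LL^1$ be convex and contain $0$. Assume that for each non-null event $B$ there is $c>0$ such that $c\one_B$ is not in the $\LL^1$-closure of $\cK-\LL^\infty_+$. Then $\sup_{\zeta\in\cK}\E[Z\zeta]<\infty$ for some bounded $Z>0$. In our case the assumption holds with any $c$ such that $\sup_\rho\PP^0[G(\rho)\ge c/2]<\PP^0[B]$. The measure with density $Z/\E[Z]$ then satisfies (iii).

\medskip
\noindent{\bf 2.} Let (iii) hold under $\QQ^0$. Theorem \ref{thm:lift} and Lemma \ref{lem:integrator} provide a conditionally integrable semimartingale lift on an extension $(\Omega,\cF,\FF,\QQ)$ of $(\Omega^0,\QQ^0)$. Set $\PP:=\frac{d\PP^0}{d\QQ^0}\cdot\QQ$. As this density is $\cF^0_T$-measurable, the operator $\E^0$ is the same under $\PP$ and $\QQ$. So \eqref{compatibility} and the conditional laws are unchanged. The semimartingale property and boundedness in probability are invariant under equivalent changes of measure, and (i) follows.
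\qed

\begin{example}
Let $d=1$ and $m_t=(1-\vartheta_t)\delta_0+\vartheta_t\delta_1$. If $\vartheta_t=t/T$, then $\Var_1(m)=1$. The flow is continuous, but all its lifts take values in $\{0,1\}$ and jump. So the theorem would fail within the class of continuous semimartingales.

Next, let $\vartheta$ be a non-constant continuous martingale with values in $[0,1]$. Then $u(m_t)$ is a real semimartingale for every smooth $u$. So is $\cW_2^2(\rho,m_t)$ for every fixed $\rho$, being a convex function of $\vartheta_t$. However, the choice $\rho_n:=m_{t_{n-1}}$ gives $I(\rho)=\sum_n|\Dp\vartheta_{t_n}|$, and (ii) fails. Thus the random fields in \eqref{sums} cannot be replaced by these fixed test functions. Observe also that $m_t$ is the posterior law of a fixed Bernoulli variable given $\cF^0_t$. The criterion therefore detects the failure of \eqref{compatibility} in this filtering model.
\end{example}

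\section{Doob--Meyer's decomposition}\label{sec:DM}

In this section $p=q=2$, and $m$ is a square integrable flow. A \emph{clock} is an $\FF^0$-predictable c\`adl\`ag nondecreasing process $K$ with $K_0=0$ and $\E[K_T]<\infty$. On an extension, we consider the finite measure $\PP_K:=\PP(d\omega)dK_t(\omega)$ on $(0,T]\times\Omega$. We denote by $\Pred$ the predictable $\sigma$-field of $\FF^0$, by $\E^0_K$ the conditional expectation given $\Pred$ under $\PP_K$, and we set $\|b\|_K:=\E^0_K[|b|^2]^{1/2}$. For $\cF_s$-measurable $\zeta\ge0$, bounded continuous $f$, and every lift $X$, we have
\begin{equation}\label{predictable}
\E^0_K\big[\zeta\one_{(s,t]}\big]=\E^0[\zeta]\one_{(s,t]}
\quad\mbox{and}\quad
\E^0_K[f(X_-)]=\int f\,dm_-.
\end{equation}
The first identity follows from \eqref{compatibility}. The second one follows by applying the first to $f(X_{\pi(\cdot)})$ and sending $|\pi|\to0$.

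A \emph{feedback} is a $\Pred\otimes\cB$-measurable map $\beta$ with values in $\R^d$. We write $|\beta|_m$ and $\langle\beta,\beta'\rangle_m$ for the processes given by the norm and the scalar product of $\LL^2(m_{t-})$. We say that a lift $X$ has \emph{drift} $(b,K)$ if $b$ is $\FF$-predictable,
$$
\int\|b\|_K\,d\PP_K<\infty,\quad\mbox{and}\quad X-\int_0^\cdot b_t\,dK_t\ \mbox{is a martingale.}
$$
Two clocks have $\Pred$-measurable densities with respect to their sum. So two drifts can always be written with a common clock, even if they are defined on different extensions.

\begin{theorem}\label{thm:DM}
Let $m$ be a square integrable flow with $\Var_2(m)<\infty$. There exist a clock $K$, a feedback $\beta$, and a lift
$$
X_t=X_0+\int_0^t\beta_s(X_{s-})\,dK_s+M_t,\qquad\mbox{with $M$ a martingale,}
$$
such that $\int|\beta|_m\,d\PP_K=\Var_2(X)=\Var_2(m)$ and the following hold.

\noindent{\rm (i)} For $\PP_K$-a.e.\ $(t,\omega)\in(0,T]\times\Omega^0$, there is a proper lower semicontinuous convex function $V_t(\omega,\cdot)$ such that
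$$
\beta_t(x)\in-\partial V_t(x)\quad\mbox{for $m_{t-}$-a.e.\ $x$.}
$$
{\rm (ii)} Every lift $X'$ with $\Var_2(X')<\infty$ has a drift. If it is written as $(b',K)$, with a clock common to $X$ and $X'$, then
\begin{equation}\label{pythagoras}
\|b'\|_K^2\ \ge\ |\beta|_m^2+\|b'-\beta(X'_-)\|_K^2,\quad\PP_K\mbox{-a.e.}
\end{equation}
In particular, every lift with $\Var_2(X')=\Var_2(m)$ has the drift $\beta_t(X'_{t-})dK_t$.
\end{theorem}

With a drift $(b,K)$ we associate the \emph{projected feedback} $\bar b$, defined by requiring that $\bar b(X_-)$ be the conditional expectation of $b$ given $\Pred\vee\sigma(X_-)$ under $\PP_K$. By \eqref{predictable},
\begin{equation}\label{projection}
\|b\|_K^2=|\bar b|_m^2+\|b-\bar b(X_-)\|_K^2 .
\end{equation}
The next lemma is proved in Appendix \ref{sec:app}. Its second part is the It\^o inequality mentioned in the introduction. It matters that it involves $\bar b$ rather than $b$.

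\begin{lemma}\label{lem:drift}
Let $X$ be a lift of a square integrable flow.

\noindent{\rm (i)} $X$ has a drift $(b,K)$ if and only if $\Var_2(X)<\infty$. In this case $\Var_2(X)=\int\|b\|_K\,d\PP_K$, and $\E[H\bullet X]=\int H\!\cdot\!b\,d\PP_K$ for all $H\in\cH_2$.

\noindent{\rm (ii)} If $X$ has drift $(b,K)$, then $\E[\one_Bc_{s,t}]\le\int_{(s,t]\times B}|\bar b|_m\,d\PP_K$ for all $s<t$ and $B\in\cF^0_s$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:DM}.}
Let $X$ be the lift given by Theorem \ref{thm:lift}. By Lemma \ref{lem:drift} (i), it has a drift $(b,K)$. Steps 1 and 2 apply to any clock in which this drift can be written.

\medskip
\noindent{\bf 1.} For a rectangle $R=(s,t]\times B$ with $B\in\cF^0_s$, set $c(R):=\E[\one_Bc_{s,t}]$. By Lemma \ref{lem:drift} (ii) and \eqref{projection},
\begin{equation}\label{chain}
c(R)\le\int_R|\bar b|_m\,d\PP_K\le\int_R\|b\|_K\,d\PP_K.
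\end{equation}
The complement of $R$ is the union of the rectangles $(0,s]\times\Omega^0$, $(s,t]\times B^c$ and $(t,T]\times\Omega^0$. Sum \eqref{chain} over these four rectangles. The left hand side gives $\Var_2(m)$ by \eqref{local}, and the right hand side gives $\Var_2(X)=\Var_2(m)$. So equality holds in \eqref{chain} for every $R$. By \eqref{projection}, we deduce that $b=\beta(X_-)$ with $\beta:=\bar b$.

Now let $X'$ be any lift with drift $(b',K)$. By Lemma \ref{lem:drift} (ii) again, $\int_R|\beta|_m\,d\PP_K=c(R)\le\int_R|\bar b'|_m\,d\PP_K$. The rectangles form a semiring which generates $\Pred$, and therefore
\begin{equation}\label{minimal}
|\beta|_m\le|\bar b'|_m,\quad\PP_K\mbox{-a.e.}
\end{equation}

\noindent{\bf 2.} For $\theta\in(0,1)$, consider the disjoint union of the extensions which carry $X$ and $X'$, with weights $1-\theta$ and $\theta$, the component being known at time $0$. This is an extension, and the process equal to $X$ on the first component and to $X'$ on the second one is a lift with a drift. By \eqref{predictable}, the conditional law of its left limit given $\Pred$ is $m_-$ on both components. So its projected feedback is $(1-\theta)\beta+\theta\bar b'$. We apply \eqref{minimal} to this lift and send $\theta\to0$ along a sequence, which gives $\langle\beta,\bar b'-\beta\rangle_m\ge0$, $\PP_K$-a.e. Then \eqref{pythagoras} follows from
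$$
\|b'\|_K^2=|\beta|_m^2+2\langle\beta,\bar b'-\beta\rangle_m+\|b'-\beta(X'_-)\|_K^2 .
$$
If $\Var_2(X')=\Var_2(m)$, then $\|b'\|_K$ and $|\beta|_m$ have the same integral, and \eqref{pythagoras} forces $b'=\beta(X'_-)$. This proves (ii).

\medskip
\noindent{\bf 3.} It remains to prove (i). On $\{|\beta|_m=0\}$ we take $V=0$. Replacing $dK$ by $|\beta|_m\,dK$, we may then assume that $\|b\|_K=1$, so that $\E[K_T]=\Var_2(m)$. Choose test flows $\rho^j$ with $\E[G(\rho^j)]\to\Var_2(m)$. After adding points, their partitions satisfy $|\pi^j|\to0$. Let $H^j:=H^{\rho^j}$ be as in \eqref{easy}. Since $\|H^j\|_K\le1$, we get from Lemma \ref{lem:drift} (i):
$$
\int|H^j+b|^2\,d\PP_K\le2\E[K_T]+2\E[H^j\bullet X]\le2\Var_2(m)-2\E[G(\rho^j)]\longrightarrow0.
$$
Along a subsequence, we thus have $(X_{\pi^j(\cdot)},H^j)\to(X_-,-\beta(X_-))$, $\PP_K$-a.e. We apply conditional dominated convergence to a countable convergence determining family of functions. This shows that the conditional laws of these pairs given $\Pred$ converge weakly, $\PP_K$-a.e. By \eqref{predictable}, this reads
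\begin{equation}\label{plans}
\big({\rm id},v(\rho^j_t,m_{\pi^j(t)},\cdot)\big)_\#m_{\pi^j(t)}\longrightarrow({\rm id},-\beta_t)_\#m_{t-}.
\end{equation}
By Lemma \ref{lem:step} (i), the measures on the left are optimal plans, so their supports are cyclically monotone \cite[Chapter 5]{Villani}. Each point in the support of the limit is a limit of points in these supports. Hence the support of the limit is cyclically monotone as well. By Rockafellar's theorem, it is contained in the graph of the subdifferential of a proper lower semicontinuous convex function.
\qed

\begin{example}
The minimal drift is explicit in dimension one. Let $Q_t\in\LL^2(0,1)$ be the quantile function of $m_t$. Assume that $Q_t-\int_0^tw_s\,ds$ is an $\LL^2(0,1)$-valued martingale, for some predictable $w$ with $\E\int_0^T|w_s|_{\LL^2}\,ds<\infty$. Let $\Pi$ be the projection on the cone of nonincreasing functions. If $r_t$ is the quantile function of a test flow $\rho_t$, then
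$$
\E[G(\rho)]=-\E\int_0^T\langle r_t,w_t\rangle\,dt\le-\E\int_0^T\langle r_t,\Pi w_t\rangle\,dt\le\E\int_0^T|\Pi w_t|_{\LL^2}\,dt.
$$
The bound is approached exactly when $r\to-\Pi w/|\Pi w|_{\LL^2}$ in measure on $\{\Pi w\ne0\}$, and the same holds on each rectangle. By the equality in \eqref{chain}, we may take $K_t=t$, with $|\beta|_m=|\Pi w|_{\LL^2}$. The second marginals on the left of \eqref{plans} form a maximizing sequence of test flows, by \eqref{gluing} and Lemma \ref{lem:step} (i). So $-\Pi w_t$ is the quantile function of $(-\beta_t)_\#m_{t-}$. Since $-\beta_t$ is nondecreasing, we conclude that
$$
\beta_t\circ Q_{t-}=\Pi w_t .
$$
For instance, let $m_t$ be Gaussian, with a mean $z_t$ of drift $a_t\,dt$ and an absolutely continuous standard deviation $s_t>0$. Then $\beta_t(x)=a_t+\min(\dot s_t,0)(x-z_t)/s_t$. A growing variance is produced by the martingale, and a decaying one by a quadratic potential.
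\end{example}

\section{Applications to stochastic control}\label{sec:appl}

\subsection{Mean field control with controlled noise}

Fix $\mu\in\cP_2$ and $\lambda\ge0$. An \emph{admissible control} consists of an extension and of a process
$$
X_t=X_0+\int_0^tb_s\,ds+M_t,\qquad\cL(X_0|\cF^0_T)=\mu,
$$
where $X_0$ is $\cF_0$-measurable, $b$ is predictable with $\E\int_0^T|b_t|^2dt<\infty$, and $M$ is a square integrable martingale started at $0$. The controller thus chooses the exposure to the common noise, as well as the idiosyncratic volatility and jumps. Since $\sup_t|X_t|\in\LL^2$, the conditional laws of $X$ form a square integrable flow $m^X$. We consider the minimization of
$$
J(X):=J_0(X)+\Phi(m^X),\qquad J_0(X):=\E\Big[\int_0^T|b_t|^2dt+\lambda\,{\rm Tr}[M]_T\Big],
$$
where $\Phi$ is an arbitrary map from flows to $(-\infty,\infty]$. It may be non-convex, discontinuous and path dependent, and it may encode state constraints.

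\begin{proposition}
For every admissible control $X'$, with drift $b'$, there is an admissible control $X$ with the same flow $m$ and with drift $\alpha_t(X_{t-})$, where $\alpha$ is a feedback such that, for some convex functions $V_t$,
\begin{equation}\label{feedback}
\alpha_t(x)\in\lambda x-\partial V_t(x),\quad\PP^0(d\omega)\,dt\,m_{t-}(dx)\mbox{-a.e.},
\end{equation}
and
\begin{equation}\label{improvement}
J_0(X')\ge J_0(X)+\E\int_0^T|b'_t-\alpha_t(X'_{t-})|^2dt .
\end{equation}
In particular, the drift of any optimal control with finite cost is a feedback of the form \eqref{feedback}, and thus satisfies $(\alpha_t(x)-\alpha_t(y))\!\cdot\!(x-y)\le\lambda|x-y|^2$ for $m_{t-}$-a.e.\ $x,y$.
\end{proposition}

\begin{proof}
For every admissible control, It\^o's formula gives $\E|X_T|^2-\E|X_0|^2=\E[2\int_0^TX_t\!\cdot\!b_t\,dt+{\rm Tr}[M]_T]$. Hence
\begin{equation}\label{shift}
J_0(X)=\E\int_0^T|b_t-\lambda X_t|^2dt+\E\Big[\lambda|m^X_T|_2^2-\lambda|\mu|_2^2-\lambda^2\int_0^T|m^X_t|_2^2\,dt\Big],
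\end{equation}
and the last term only depends on the flow. The process $Y'_t:=e^{-\lambda t}X'_t$ has drift $e^{-\lambda t}(b'_t-\lambda X'_{t-})dt$, so Theorem \ref{thm:DM} applies to its flow. Let $Y$ and $\beta$ be the corresponding minimal lift and feedback. By \eqref{pythagoras}, the drift of $Y$ is absolutely continuous, and we may take $K_t=t$. Set $X_t:=e^{\lambda t}Y_t$ and $\alpha_t(x):=\lambda x+e^{\lambda t}\beta_t(e^{-\lambda t}x)$. Then $X$ is a lift of $m$ with drift $\alpha_t(X_{t-})dt$, and \eqref{feedback} holds. Multiplying \eqref{pythagoras} by $e^{2\lambda t}$ and integrating, we get
$$
\E\int_0^T|b'_t-\lambda X'_t|^2dt\ge\E\int_0^T|\alpha_t(X_{t-})-\lambda X_t|^2dt+\E\int_0^T|b'_t-\alpha_t(X'_{t-})|^2dt.
$$
So the drift of $X$ is square integrable. As $X_0,X_T\in\LL^2$, so is its martingale part, and $X$ is admissible. Then \eqref{improvement} follows from \eqref{shift}. If $X'$ is optimal with finite cost, the last term in \eqref{improvement} must vanish.
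\end{proof}

\subsection{Mean field limits of controlled particle systems}

Let $m$ be a square integrable flow, and assume that $\FF^0$ is the usual augmentation of its natural filtration. A \emph{particle approximation} of $m$ consists, for each $k\ge1$, of c\`adl\`ag adapted processes $X^{1,k},\dots,X^{k,k}$ on some filtered probability space, whose empirical measures $m^k$ satisfy two conditions: $\sup_k\E|m^k_t|_2^2<\infty$ for each $t$, and the finite dimensional distributions of the $\cP_2$-valued processes $m^k$ converge to those of $m$. No symmetry or independence is required. The average effort is
$$
J_k:=\frac1k\sum_{i=1}^k\Var_1(X^{i,k}).
$$
Recall that $\Var_1$ does not involve the common noise. For a martingale plus a predictable drift, it is the expected total variation of the drift.

\begin{proposition}
Every particle approximation of $m$ satisfies $\liminf_kJ_k\ge\Var_1(m)$. If $\Var_1(m)<\infty$, there is one with $J_k\to\Var_1(m)$. In particular, $m$ is a mean field limit with bounded average effort if and only if $\Var_1(m)<\infty$.
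\end{proposition}

\begin{proof}
\textbf{Lower bound.} We first restrict the test flows in the definition of $\Var_1(m)$. By right continuity of $m$, we may shift the points $t_0,\dots,t_{N-1}$ slightly to the right, using $\delta_0$ on the initial interval. So we may assume that $\rho_n$ is measurable with respect to $\sigma(m_s,s\le t_{n-1})$. We next approximate $\rho_n$ by a finitely valued random measure, and replace the indicators of its values by continuous weights. By \eqref{gluing}, it suffices to consider $\rho_n=\Psi_n(m_{s_1},\dots,m_{s_l})$, with $s_i\le t_{n-1}$ and $\Psi_n$ continuous.

Define $\rho^k$ by the same formula with $m^k$ in place of $m$, and let $G^k$ be its gain along $m^k$. Then $G^k$ converges in law to $G(\rho)$ and is bounded in $\LL^2$, so that $\E[G^k]\to\E[G(\rho)]$. Lemma \ref{lem:step} (i), applied under the uniform measure on the indices, gives
$$
G^k\le-\frac1k\sum_{i=1}^k\sum_{n=1}^Nv\big(\rho^k_n,m^k_{t_{n-1}},X^{i,k}_{t_{n-1}}\big)\!\cdot\!\Dp X^{i,k}_{t_n}.
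$$
The integrands are adapted and bounded by $1$. Hence $\E[G^k]\le J_k$.

\textbf{Upper bound.} Let $X$ be given by Theorem \ref{thm:lift} with $p=1$. Let $X^1,\dots,X^k$ be conditionally independent copies of $X$ given $\cF^0_T$, with the filtration generated by $\FF^0$ and these copies. By \eqref{compatibility}, if $H$ is bounded and known at time $s$, its conditional expectation given $(\cF^0_T,X^i)$ only depends on $\cF^0_s$ and $(X^i_r)_{r\le s}$. Thus $\Var_1(X^i)\le\Var_1(X)=\Var_1(m)$. Finally, $\cW_2(m^k_t,m_t)\to0$, a.s., by the conditional law of large numbers.
\end{proof}

\appendix
\section{Technical Results}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:step}}

(i) Optimal plans can be selected measurably in their marginals \cite[Corollary 5.22]{Villani}, and kernels can be disintegrated measurably \cite[Chapter 1]{Kallenberg}. So there is a Borel kernel $\ell(\rho,\mu,x,dz)$ such that $\mu(dx)\ell(\rho,\mu,x,dz)$ is an optimal plan between $\mu$ and $\rho$. Let $v(\rho,\mu,x)$ be its barycenter when it exists, and $0$ otherwise. Given $(\xi,\xi')$, draw $\zeta$ according to $\ell(\rho,\mu,\xi,\cdot)$. Then $\zeta\sim\rho$ and $\E[\zeta|\xi,\xi']=w(\xi)$, which yields the three relations. Taking $\nu=\mu$ in \eqref{gluing}, we see that $\MC(w_\#\mu,\mu)=\E[w(\xi)\!\cdot\!\xi]$, so $({\rm id},w)_\#\mu$ is optimal.

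\medskip
\noindent(ii) Let $\Gamma$ be the set of probability measures on $\cF^0_t\otimes\cB\otimes\cB$ under which $(\omega,x)$ has law $\PP^0m_s$ and $(\omega,y)$ has law $\PP^0m_t$. For $\gamma\in\Gamma$, let $a_\gamma$ be the conditional expectation of $y-x$ given $\cF^0_s\otimes\cB$. It belongs to the Hilbert space $\LL^2(\cF^0_s\otimes\cB,\PP^0m_s;\R^d)$, which does not depend on $\gamma$. The set $\cA:=\{a_\gamma:\gamma\in\Gamma\}$ is convex and bounded.

It is also closed. Indeed, let $a_{\gamma_j}\to a$. Along a subsequence, $\gamma_j$ converges stably to some $\gamma\in\Gamma$. By uniform integrability, $\int w\!\cdot\!(y-x)\,d\gamma_j\to\int w\!\cdot\!(y-x)\,d\gamma$ for $w=\eta(\omega)f(x)$, with $\eta$ bounded and $\cF^0_s$-measurable and $f$ bounded and continuous. These functions are total, so $a=a_\gamma$. Thus $\cA$ is weakly compact.

Let $\cV$ be the convex set of those $w$ in the same Hilbert space with $|w|_{\LL^q(m_s)}\le1$, a.s. By the minimax theorem \cite{Sion}, applied to a bilinear form on two convex sets one of which is compact,
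$$
\min_{a\in\cA}\E\big[|a|_{\LL^p(m_s)}\big]=\min_{a\in\cA}\sup_{w\in\cV}\,-\langle w,a\rangle=\sup_{w\in\cV}\min_{\gamma\in\Gamma}\int w\!\cdot\!(x-y)\,d\gamma .
$$
Given $w\in\cV$, the random measure $\rho:=w_\#m_s$ is $\cF^0_s$-measurable with $|\rho|_q\le1$. The kernel $\ell(m_t,\rho,w(x),dy)$ defines some $\gamma\in\Gamma$ for which
$$
\int w\!\cdot\!(x-y)\,d\gamma=\E\Big[\int w(x)\!\cdot\!x\,m_s(dx)-\MC(\rho,m_t)\Big]\le\E\big[\MC(\rho,m_s)-\MC(\rho,m_t)\big]\le\E[\hat c_{s,t}].
$$
Hence some $a=a_\gamma$ satisfies $\E[|a|_{\LL^p(m_s)}]\le\E[\hat c_{s,t}]$. Let $\kappa$ be the disintegration of this $\gamma$ with respect to $(\omega,x)$. For every $\cF^0_s$-measurable $\rho$ with $|\rho|_q\le1$, part (i) gives
$$
\E\big[\MC(\rho,m_s)-\MC(\rho,m_t)\big|\cF^0_s\big]\le-\int v(\rho,m_s,x)\!\cdot\!a(x)\,m_s(dx)\le|a|_{\LL^p(m_s)} .
$$
So $\hat c_{s,t}\le|a|_{\LL^p(m_s)}$, a.s., and equality follows.
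\qed

\subsection{Proof of Lemma \ref{lem:integrator}}

Let $H\in\cH_q$, with partition $\pi$, and set $Z_n:=\E^0[H_n\!\cdot\!\Dp X_{t_n}]$. By \eqref{compatibility}, $Z_n$ is $\cF^0_{t_n}$-measurable, and
$$
|Z_n|\le\|\Dp X_{t_n}\|_p,\qquad\big|\E[Z_n|\cF^0_{t_{n-1}}]\big|\le\big\|\E[\Dp X_{t_n}|\cF_{t_{n-1}}]\big\|_p .
$$
Davis' inequality, applied to the martingale part of $\sum_nZ_n$, provides a universal constant $c_0$ such that
$$
\E\big|\E^0[H\bullet X]\big|\le c_0\Big(\Var_p(X)+\E\Big[\Big(\sum_nZ_n^2\Big)^{1/2}\Big]\Big).
$$
We now bound the last term.

\medskip
\noindent\emph{The case $p=2$.} Fix $L>0$, and let
\begin{equation}\label{sigma}
\sigma:=\min\{t\in\pi:S_t>L\}\wedge T,\qquad B_n:=\{\sigma\ge t_n\}=\{S_{t_{n-1}}\le L\}.
\end{equation}
Replacing $H_n$ by $\one_{B_n}H_n$ only changes $\E^0[H\bullet X]$ on $\{S_T>L\}$, whose probability is small for large $L$. After this replacement,
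$$
\E\sum_nZ_n^2\le\E\sum_n\one_{B_n}|\Dp X_{t_n}|^2=\E\Big[|X_\sigma|^2-|X_0|^2-2\sum_n\one_{B_n}X_{t_{n-1}}\!\cdot\!\Dp X_{t_n}\Big].
$$
As $\sigma$ is $\cF^0_T$-measurable and $\|\one_{B_n}X_{t_{n-1}}\|_2\le L$, this is at most $\E[S_T^2]+2L\Var_2(X)$, uniformly in $H$.

\medskip
\noindent\emph{The case $p=1$.} The function $f(x):=\sum_{i=1}^d\int_0^{x_i}\arctan(z)\,dz$ is nonnegative and Lipschitz. By Taylor's formula,
$$
R_n:=f(X_{t_n})-f(X_{t_{n-1}})-\nabla f(X_{t_{n-1}})\!\cdot\!\Dp X_{t_n}\ge\frac{|\Dp X_{t_n}|^2}{2(1+|X_{t_{n-1}}|^2+|X_{t_n}|^2)} .
$$
The conditional Cauchy--Schwarz inequality gives $\|\Dp X_{t_n}\|_1^2\le(2+4S_T^2)\,\E^0[R_n]$. Therefore
$$
\E\Big[\Big(\sum_nZ_n^2\Big)^{1/2}\Big]^2\le\E[2+4S_T^2]\sum_n\E[R_n]\le\E[2+4S_T^2]\,\big(\E[f(X_T)]+|\nabla f|_\infty\Var_1(X)\big),
$$
which is finite and independent of $H$.
\qed

\subsection{Proof of Lemma \ref{lem:drift}}

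(i) Let $X$ have drift $(b,K)$. Then $\E[H\bullet X]=\int H\!\cdot\!b\,d\PP_K$ for bounded step processes $H$. This extends to $H\in\cH_2$ by truncation, because $\int|H||b|\,d\PP_K\le\int\|b\|_K\,d\PP_K$ by \eqref{predictable}. In particular $\Var_2(X)\le\int\|b\|_K\,d\PP_K<\infty$.

Conversely, let $\Var_2(X)<\infty$. As a quasimartingale, $X$ decomposes as $X_0+A+M$, with $A$ predictable of integrable variation and $M$ a local martingale \cite[Chapters VI--VII]{DM}.

\medskip
\noindent\emph{The process $M$ is a martingale.} Fix $L,R>0$, a stopping time $\tau\le T$ and a partition $\pi$. Let $\tau^\pi$ be the first point of $\pi$ in $[\tau,T]$, and let $\sigma$ and $B_n$ be as in \eqref{sigma}. The convex function $f_R(x):=(|x|-R)^+\le|x|^2/R$ has the subgradient $g_R(x):=\one_{\{|x|>R\}}x/|x|$. Hence
$$
f_R(X_\sigma)-f_R(X_{\tau^\pi\wedge\sigma})\ge\sum_n\one_{\{\tau^\pi\le t_{n-1}\}}\one_{B_n}\,g_R(X_{t_{n-1}})\!\cdot\!\Dp X_{t_n}.
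$$
By Chebyshev's inequality, the integrands have conditional quadratic norm at most $L/R$. As $|\pi|\to0$, $\sigma$ converges from the right to $\tau_L:=\inf\{t:S_t>L\}\wedge T$. Taking expectations and using Fatou's lemma, we get
$$
\E\big[f_R(X_{\tau\wedge\tau_L})\big]\le\frac{\E[S_T^2]+L\Var_2(X)}{R},
$$
uniformly in $\tau$. So $X_{\cdot\wedge\tau_L}$ is of class (D), and $M_{\cdot\wedge\tau_L}$ is a martingale. For deterministic $\tau=t$, the time $\tau^\pi\wedge\sigma$ is $\cF^0_T$-measurable, and Fatou's lemma also gives $\E|X_{t\wedge\tau_L}|^2\le\E[S_T^2]$. Thus $(M_{t\wedge\tau_L})_L$ is uniformly integrable. Since $\tau_L=T$ for large $L$, $M$ is a martingale.

\medskip
\noindent\emph{The density of $A$.} Let $\Lambda:=\PP(d\omega)\,d|A|_t(\omega)$, and let $K$ be any clock such that $\Lambda\ll\PP_K$ on $\Pred$. The $\FF^0$-compensator of $\E^0[|A|_t]$ is such a clock, and so is every clock in which $X$ has a drift. We claim that
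\begin{equation}\label{extension}
\E\int_0^TH_t\!\cdot\!dA_t\le\Var_2(X)\quad\mbox{for all bounded predictable $H$ with $\|H\|_K\le1$.}
\end{equation}
Indeed, take uniformly bounded predictable step processes $H^j$ which converge to $H$ in measure for $\PP_K+\Lambda$. By \eqref{predictable}, $h^j:=1\vee\|H^j\|_K$ may be chosen as a $\Pred$-measurable step process, and $H^j/h^j\in\cH_2$. We have $h^j\to1$ in $\PP_K$-measure, hence in $\Lambda$-measure. As $M$ is a martingale, \eqref{extension} follows by dominated convergence.

If a predictable set $F$ is $\PP_K$-null, then \eqref{extension} applies to all multiples of $\one_F\,dA/d|A|$, and so $\Lambda(F)=0$. Hence $\PP(d\omega)dA_t$ has a density $b$ with respect to $\PP_K$ on the predictable $\sigma$-field of $\FF$. The predictable processes $A$ and $\int b\,dK$ define the same measure on this $\sigma$-field, so they coincide. Finally, we apply \eqref{extension} to $H:=b^j/(\|b^j\|_K+1/j)$, where $b^j:=b\one_{\{|b|\le j\}}$. Fatou's lemma gives $\int\|b\|_K\,d\PP_K\le\Var_2(X)$.

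\medskip
\noindent(ii) By \eqref{local}, it suffices to bound the gain of each step of a test flow. By \eqref{gluing}, we may assume that each $\rho_n$ takes finitely many values, all compactly supported. We are thus reduced to proving that
\begin{equation}\label{goal}
\E\big[\one_B\big(\MC(\rho,m_s)-\MC(\rho,m_t)\big)\big]\le\int_{(s,t]\times B}|\bar b|_m\,d\PP_K
\end{equation}
for all $s<t$, $B\in\cF^0_s$, and deterministic compactly supported $\rho$ with $|\rho|_2\le1$.

Let $\gamma_\eps$ be the centered Gaussian law with covariance $\eps^2I_d$. Let $T_\mu$ be the Brenier map from $\mu*\gamma_\eps$ to $\rho$, and set
$$
u(\mu):=\MC(\rho,\mu*\gamma_\eps),\qquad g(\mu,x):=\int T_\mu(x+z)\,\gamma_\eps(dz).
$$
Then $|u-\MC(\rho,\cdot)|\le\eps\sqrt d$, the map $g$ is bounded, and $|g(\mu,\cdot)|_{\LL^2(\mu)}\le1$ by Jensen's inequality. If $\xi\sim\mu$, $\xi'\sim\nu$, and $\zeta\sim\gamma_\eps$ is independent of $(\xi,\xi')$, then
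\begin{equation}\label{subgradient}
u(\nu)\ge\E\big[T_\mu(\xi+\zeta)\!\cdot\!(\xi'+\zeta)\big]=u(\mu)+\E\big[g(\mu,\xi)\!\cdot\!(\xi'-\xi)\big].
\end{equation}

The map $g$ is jointly continuous. To see this, let $\mu_j\to\mu$ in $\cP_2$. By stability and uniqueness of optimal plans \cite[Theorems 5.20 and 9.4]{Villani}, $({\rm id},T_{\mu_j})_\#(\mu_j*\gamma_\eps)$ converges weakly to $({\rm id},T_\mu)_\#(\mu*\gamma_\eps)$. Since $\mu_j*\gamma_\eps\to\mu*\gamma_\eps$ in total variation, the measures $({\rm id},T_{\mu_j})_\#(\mu*\gamma_\eps)$ have the same limit. So the uniformly bounded maps $T_{\mu_j}$ converge to $T_\mu$ weakly in $\LL^2(\mu*\gamma_\eps)$ with convergence of the norms, hence strongly. As $\mu*\gamma_\eps$ has a positive density, they converge locally in Lebesgue measure, and $g(\mu_j,x_j)\to g(\mu,x)$ whenever $x_j\to x$.

Now let $\pi$ be a partition of $[s,t]$, and apply \eqref{subgradient} on each of its intervals, conditionally on $\cF^0_T$. Since $g$ is bounded, the martingale part of $X$ does not contribute to the expectation, and
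$$
\E\big[\one_B\big(u(m_s)-u(m_t)\big)\big]\le-\int_{(s,t]\times B}g(m_{\pi(\cdot)},X_{\pi(\cdot)})\!\cdot\!b\,d\PP_K .
$$
As $|\pi|\to0$, the right hand side converges by dominated convergence to
$$
-\int_{(s,t]\times B}g(m_-,X_-)\!\cdot\!b\,d\PP_K=-\int_{(s,t]\times B}\langle g(m_-,\cdot),\bar b\rangle_m\,d\PP_K\le\int_{(s,t]\times B}|\bar b|_m\,d\PP_K .
$$
Sending $\eps\to0$ gives \eqref{goal}.
\qed

\end{document}
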